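\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}{\underline{m}}
\newcommand{\hi}{\overline{m}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{First-Price Auctions with Cheap Endogenous Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the outcome of first-price auctions when bidders can learn about their competitors covertly and cheaply. Identical units are sold to risk-neutral bidders with unit demands, and winners pay their bids. Suppose that the state has a density bounded above and away from zero on a cube, that values are continuous, nondecreasing and satisfy a boundary condition, and that bidders sample Gaussian signals. As sampling costs and bid increments vanish, every sequence of equilibria converges to the complete-information Vickrey outcome. No symmetry, affiliation, or equilibrium refinement is needed. For general information technologies, we bound the shortfall of prices by a function of the cost and error of learning. With symmetric, strictly interdependent, single-crossing values and sufficiently cheap and accurate information, every first-price equilibrium therefore raises more revenue than every efficient ex post mechanism. For one unit, it beats the classical equilibrium of the English auction, reversing the Milgrom--Weber ranking of the two formats for any number of bidders. For two symmetric bidders with conditionally independent signals that rule out no type, we also prove uniqueness of the symmetric second-price outcome and, for finite menus of experiments, existence of a symmetric mixed first-price equilibrium.

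\medskip\noindent
\textbf{JEL Classification:} D44, D82, D83, C72.

\noindent
\textbf{Keywords:} first-price auctions, endogenous information, interdependent values, linkage principle, equilibrium selection.
\end{abstract}

\section{Introduction}

Comparisons of trading institutions usually take as given what the traders know. The best-known comparison is that of Milgrom and Weber (1982): with symmetric bidders and affiliated signals, the English auction raises at least as much as the second-price auction, which raises at least as much as the first-price auction. But the formats give bidders different reasons to learn. In the classical equilibrium of the English auction, a bidder would gain nothing from seeing his rivals' signals. In a first-price auction, he would learn how far he can shade his bid. A seller who chooses a format thus also chooses how much the bidders will know.

Tian (2026) asks which established results survive once information is endogenous, and takes this ranking as a leading case. He constructs a pair of equilibria that reverses the first- and second-price ranking in a two-bidder common-value example with free, perfect information. For costly Gaussian signals, he shows that no symmetric pure first-price equilibrium without ties is efficient. Existence and first-price revenue in that model are left undetermined.

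These findings raise three questions. Does the reversal depend on the example or on the equilibrium selected? What does a first-price auction deliver when information is cheap but imperfect? And does the auction have an equilibrium? Solving for bids is not a practical approach, because acquired signals make private information multidimensional and equilibria need not be monotone. We answer the questions without solving for bids.

First, our main result identifies the limit of \emph{all} equilibria. There are $K$ units and $n>K$ bidders with unit demands. Each bidder samples Gaussian signals of what he does not know and decides when to stop. The state has a density bounded above and away from zero. Values are continuous and nondecreasing, and they satisfy a condition at the lowest states. Theorem~\ref{thm:limit} shows that, as sampling costs and bid increments vanish, every winner's payment converges to the $(K+1)$st highest ex post value. The allocation becomes efficient, and spending on information vanishes. Bidders may be asymmetric, and their types may be multidimensional and correlated.

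This is not a continuity result, since the limiting game has equilibria with higher prices. The lower bound on prices holds for every technology that makes accurate information cheap (Theorem~\ref{thm:floor}). The upper bound comes from noise. An excessive price must be supported by a bid above value. The bidder who makes it must be confident of losing at nearby states as well. The excessive price therefore spreads from state to state until it exceeds every bidder's value.

Second, we obtain a general revenue reversal. Suppose values are symmetric, strictly increasing in every bidder's type, and single crossing. Once information is sufficiently cheap and accurate and bid increments are small, every first-price equilibrium raises strictly more than every efficient, ex post incentive compatible and individually rational mechanism (Theorem~\ref{thm:reversal}). For one unit, this includes the English auction in its classical equilibrium. Under Gaussian sampling we give the exact limiting gain.

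Third, we complete the comparison for two symmetric bidders whose signals are conditionally independent and rule out no type (Theorem~\ref{thm:two}). In every symmetric second-price equilibrium, bidders ignore their signals, however precise and cheap these are. The first-price auction has a symmetric mixed equilibrium whenever the menu of experiments is finite. This supplies existence, in mixed strategies, for Tian's Gaussian model. With more bidders we prove existence for finite menus and finite bid grids.

\paragraph{Related literature.} One strand studies information acquisition in auctions. Persico (2000) compares incentives to learn about one's own value across formats. Fang and Morris (2006) show that exogenous signals about rivals destroy revenue equivalence. The closest work on revenue is Kim and Koh (2020). They solve for symmetric equilibria with two bidders and binary signals when a bidder can pay to see his rival's signal, and they find that either sealed-bid format can raise more. The possibility of a reversal through learning about rivals is thus due to them. We establish it for all first-price equilibria, any number of bidders, general distributions, and noisy signals. Pernoud and Gleyze (2024) show that cheap learning about competitors can keep auction revenue bounded away from its standard level. Theorem~\ref{thm:floor} gives conditions under which first-price rules prevent such a shortfall.

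A second strand bounds first-price revenue without solving for equilibrium. We borrow the uniform upward deviations of Bergemann, Brooks, and Morris (2017). For one unit and complete information, Feldman, Lucier, and Nisan (2016) show that correlated equilibria have prices no lower than the second-highest value. Two recent preprints (arXiv:2612.32572 and arXiv:2612.11418) obtain a square-root shortfall for approximate correlated equilibria. That case of Theorem~\ref{thm:floor} is not new. We extend it to several units and to costly, imperfect learning. Such bounds cannot yield the upper bound in Theorem~\ref{thm:limit}, which is false under complete information.

A third strand uses noise or cheap learning to select equilibria. Our contagion argument is in the spirit of Carlsson and van Damme (1993) and Morris and Yang (2022), but it uses no strategic complementarity. Denti and Ravid (2023) characterize the cheap-learning limits of finite games as the technology ranges over a broad class. We show that Gaussian sampling selects a single outcome in the auction.

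Finally, Govindan and Wilson (2010) prove existence for two symmetric bidders with interdependent values and exogenous signals. We allow endogenous signals about the rival. Our proof uses the distributional strategies of Milgrom and Weber (1985) and a limiting tie-breaking rule, as in Jackson, Simon, Swinkels, and Zame (2002).

Section 2 describes the environment. Section 3 proves the price floor, and Section 4 proves convergence to the Vickrey outcome. Section 5 compares formats, Section 6 treats Tian's Gaussian model, and Section 7 concludes.

\section{Economic Environment and Information Technology}

\subsection{Values and auction rules}

A seller offers $K\ge1$ identical units to $n>K$ risk-neutral bidders with unit demands. The values $v_1,\ldots,v_n$ are random variables in $[0,1]$, with order statistics $v_{(1)}\ge\cdots\ge v_{(n)}$. The \emph{Vickrey price} is
\[
w:=v_{(K+1)}.
\]
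Bids $m_i$ lie in a closed set $B\subseteq[0,\infty)$ containing $0$ and $1$. For $x\in[0,1]$, let $\lceil x\rceil$ be the least bid that is at least $x$. The \emph{bid increment} is $h:=\sup_{x\in[0,1]}(\lceil x\rceil-x)$, so continuous bidding has $h=0$.

The $K$ highest bidders win. Ties are broken by a priority order drawn independently of everything else. Let $q_i\in\{0,1\}$ indicate that $i$ wins. In the \emph{first-price auction} (FP), his gross payoff is $u_i(m)=q_i(v_i-m_i)$. Write $\lo$ for the lowest winning bid, $\hi$ for the highest bid, and $\Pi^{\mathrm{FP}}$ for expected revenue.

\subsection{Information acquisition and equilibrium}

Bidder $i$ chooses a \emph{plan} $a$ from a given set. It has expected cost $C_i(a)\in[0,\infty)$ and gives him a $\sigma$-field $\F_i(a)$, which includes his initial information, any public disclosure, and his private randomization. Plans may be random, type dependent, or sequential. Acquisition is covert: one bidder's plan affects neither values nor other bidders' information.

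A strategy is a plan $a_i$ together with an $\F_i(a_i)$-measurable bid. An \emph{equilibrium} is a Nash equilibrium for the payoffs $\E u_i(m)-C_i(a_i)$. Statements about all equilibria therefore also cover perfect Bayesian refinements.

\begin{definition}[Accessible information]\label{def:access}
Information is \emph{$\kappa$-accessible} if there are $c_i,\varepsilon_i\ge0$ with $\sum_i(c_i+\varepsilon_i+h)\le\kappa$ such that every plan $a$ of bidder $i$ has an upgrade $a^+$ with the following properties.
\begin{enumerate}
\item \textbf{Cost.} $\F_i(a^+)\supseteq\F_i(a)$ and $C_i(a^+)\le C_i(a)+c_i$.
\item \textbf{Accuracy.} There are $\F_i(a^+)$-measurable estimates $\hat v_i,\hat w_i\in[0,1]$ with
\[
\E\max\{|\hat v_i-v_i|,|\hat w_i-w|\}\le\varepsilon_i.
\]
\end{enumerate}
\end{definition}

For example, if a report revealing the values can be added to any plan for a fee $c$, we may take $\kappa=n(c+h)$. The definition concerns only what bidders could learn. It places no restriction on the other signals available or on their correlation. In equilibrium it implies
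\begin{equation}\label{eq:regret}
\E[u_i(m_i',m_{-i})-u_i(m)]\le c_i
\quad\text{for every $\F_i(a_i^+)$-measurable bid }m_i'.
\end{equation}

\subsection{Finite menus of experiments}\label{sec:menus}

Several results use a state $\tau=(\tau_0,\tau_1,\ldots,\tau_n)$ with density $f$ on a finite-dimensional unit cube, and values $v_i=v_i(\tau)$. Bidder $i$ initially observes the block $\tau_i$, his \emph{type}. Nobody observes $\tau_0$. Blocks may be empty, and $\tau_{-i}$ denotes all coordinates outside $\tau_i$.

A \emph{finite menu} for bidder $i$ is a finite set $E_i$ of experiments. Experiment $e$ has a Polish signal space $S_e$ and a strictly positive measurable density $g_e(s\mid\tau)$ with respect to a probability measure $\nu_e$. After seeing $\tau_i$, the bidder chooses a lottery $\chi\in\Delta(E_i)$ at a convex, continuous cost whose minimum is zero. He then observes the experiment drawn and its signal. Draws are independent across bidders given $\tau$. By convexity, he gains nothing from randomizing over lotteries.

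\begin{proposition}[Existence on bid grids]\label{prop:grid}
With finite menus and a finite bid set, FP has an equilibrium. If the game is symmetric, it has a symmetric equilibrium.
\end{proposition}

\begin{proof}
Let $Z_i$ be the space of observations $(\tau_i,e,s)$, with reference measure $\rho_i=\Leb\otimes\sum_e\nu_e$. A strategy is a probability measure $\mu_i$ on $Z_i\times B$ whose first marginal has density $\chi_e(\tau_i)$ with respect to $\rho_i$. The law of play is
\[
L\cdot(\Leb\otimes\mu_1\otimes\cdots\otimes\mu_n),
\qquad L=f(\tau)\prod_i g_{e_i}(s_i\mid\tau).
\]
The function $L$ is integrable for $\rho:=\Leb\otimes\rho_1\otimes\cdots\otimes\rho_n$, where the first factor is for $\tau_0$.

For any compact $B$, the strategy set is convex and tight. If strategies converge weakly, their lotteries $\chi(\cdot)$ converge weakly in $L^2$, and the limit is a strategy. Thus the strategy set is compact, and expected cost is convex and lower semicontinuous.

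Suppose finite measures $\omega^\ell\to\omega$ weakly and their marginals on the non-bid coordinates are at most $\rho$. Let $\Lambda\in L^1(\rho)$, and let $\phi$ be a bounded function of bids that is continuous $\omega$-almost everywhere. Approximating $\Lambda$ in $L^1(\rho)$ by bounded continuous functions gives
\begin{equation}\label{eq:stable}
\int\Lambda\phi\,d\omega^\ell\longrightarrow\int\Lambda\phi\,d\omega.
\end{equation}
For finite $B$, gross payoffs are therefore jointly continuous. They are linear in a bidder's own strategy, and his cost depends only on that strategy. Best responses are nonempty and convex and have a closed graph. The Kakutani--Fan--Glicksberg theorem gives an equilibrium. Applied to responses to a common strategy, it gives a symmetric one.
\end{proof}

\section{A Price Floor for General Information Technologies}

The option to learn disciplines prices whether or not it is exercised.

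\begin{theorem}[Price floor]\label{thm:floor}
If information is $\kappa$-accessible, every FP equilibrium satisfies:
\begin{enumerate}
\item \textbf{Shortfall.} $\E(w-\lo)^+\le2\kappa^{1/(K+1)}$.
\item \textbf{Overpayment.} $\E\sum_iq_i(m_i-v_i)^+\le\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Fix $\delta\in(0,1]$ and let $\varphi(y)=y^{K-1}\one\{y\ge\delta\}$ for $y\le1$. Put $z_i=\min\{v_i,w\}$ and $\hat z_i=\min\{\hat v_i,\hat w_i\}$. For $x\in[0,1]$, let $\Delta_i(x)$ be the realized gain from replacing $m_i$ by $\max\{m_i,\lceil x\rceil\}$. Then $|\Delta_i(x)|\le1$.

For constants $x\in[0,1]$ and $\zeta\in(0,1]$, bidder $i$ can upgrade and make this replacement when $\varphi(\hat z_i-x)\ge\zeta$. Integrating \eqref{eq:regret} over $(x,\zeta)$ gives $\E\int_0^1\varphi(\hat z_i-x)\Delta_i(x)\,dx\le c_i$. Since $\varphi$ is nondecreasing and at most one,
\[
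\int_0^1|\varphi(\hat z_i-x)-\varphi(z_i-x)|\,dx
=\Bigl|\int_{z_i}^{\hat z_i}\varphi(y)\,dy\Bigr|\le|\hat z_i-z_i|.
\]
Hence
\begin{equation}\label{eq:weighted}
\E\int_0^1\varphi(z_i-x)\Delta_i(x)\,dx\le c_i+\varepsilon_i.
\end{equation}

For $x\le z_i$ we have
\[
\Delta_i(x)\ge\one\{\lo<x\}\bigl[(1-q_i)(v_i-x)-q_i(x-\lo)\bigr]-h.
\]
Indeed, if $\lo<x$, a loser who bids $\lceil x\rceil$ wins, and a winner pays at most $\lceil x\rceil-\lo$ more. If $\lo\ge x$, winners do not change their bids and a loser loses at most $h$.

At least $K+1$ bidders have $z_i=w$, so one of them loses. The bracket is nonnegative for every other loser with positive weight. Each of the $K$ winners has weight at most $\varphi(w-x)$. Therefore
\[
\sum_i\varphi(z_i-x)\Delta_i(x)
\ge\one\{\lo<x\le w-\delta\}(w-x)^{K-1}\bigl[(w-x)-K(x-\lo)\bigr]-nh.
\]
The expression multiplying the indicator is the derivative of $(x-\lo)(w-x)^K$. Integrating and using \eqref{eq:weighted} gives
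\[
\delta^K\,\E(w-\delta-\lo)^+\le\kappa.
\]
Thus $\E(w-\lo)^+\le\delta+\kappa/\delta^K$. Take $\delta=\kappa^{1/(K+1)}$ if $0<\kappa\le1$, and let $\delta\downarrow0$ if $\kappa=0$. For $\kappa>1$ the claim is immediate.

\textbf{Part (2).} Let bidder $i$ upgrade and bid zero whenever $m_i>\hat v_i$. A zero bid has a nonnegative gross payoff, so he gains at least
\[
q_i(m_i-v_i)\one\{m_i>\hat v_i\}\ge q_i(m_i-v_i)^+-|\hat v_i-v_i|.
\]
Apply \eqref{eq:regret} and sum over bidders.
\end{proof}

\noindent\textbf{Example 1 (No ceiling under perfect information).}
Let $n=2$, $K=1$, and $h=0$, and let both bidders observe the values for free. Put $p=(v_{(1)}+v_{(2)})/2$. The higher-value bidder bids $p$, and the other randomizes uniformly on $[v_{(2)},p]$. With equal values, both bid $p$. The loser cannot win profitably. The winner's payoff from a bid $m$ in that interval is proportional to $(v_{(1)}-m)(m-v_{(2)})$, which is maximal at $p$. This familiar kind of equilibrium has $\kappa=0$, yet its price exceeds $w$ whenever values differ.

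\section{Gaussian Sampling and Convergence to the Vickrey Outcome}

We now show that Gaussian noise eliminates prices above $w$.

\begin{assumption}[States and values]\label{ass:values}
The state is as in Section~\ref{sec:menus}, and the following hold.
\begin{enumerate}
\item \textbf{Density.} $0<\underline f\le f\le\overline f<\infty$.
\item \textbf{Monotonicity.} Each $v_i$ is continuous and nondecreasing in $\tau$.
\item \textbf{Boundary condition.} If $\tau_{-j}=0$, then $v_i(\tau)\le w(\tau)$ for every bidder $i\ne j$.
\end{enumerate}
\end{assumption}

The boundary condition says that when everything unknown to bidder $j$ is at its lowest, none of his rivals values a unit above the Vickrey price. It holds for pure common values, for private values $v_i=\tau_i$, and for the symmetric values of Section 5. It cannot simply be dropped: with $v_1\equiv1$ and $v_2\equiv0$, the strategies of Example 1 need no information.

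Bidder $i$ has a private randomizer $\xi_i$ and can watch the process
\[
Y_i(r)=r\tau_{-i}+W_i(r),\qquad r\ge0,
\]
where $W_i$ is a standard Brownian motion of the appropriate dimension. The state, the randomizers, and the Brownian motions are independent. Let $\G_i(r)$ be generated by $\tau_i$, $\xi_i$, and $Y_i$ up to time $r$.

\begin{assumption}[Cheap Gaussian sampling]\label{ass:gauss}
Auctions $\ell=1,2,\ldots$ share the state, values, and processes above.
\begin{enumerate}
\item \textbf{Plans.} In each auction, a plan is a finite $\G_i$-stopping time $T$ from a given admissible set, and it yields the information $\G_i(T)$. The plan $T=0$ is admissible and free.
\item \textbf{Vanishing frictions.} There are $r_\ell\to\infty$ and $\bar c_\ell\to0$ such that, in auction $\ell$, for each admissible $T$ the plan $\max\{T,r_\ell\}$ is admissible and costs at most $\bar c_\ell$ more. The bid increments satisfy $h_\ell\to0$.
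\end{enumerate}
\end{assumption}

This covers sequential sampling at a vanishing flow cost, a one-time choice of precision, and a choice of the probability of receiving a precise signal. Costs, noise, and increments may vanish at unrelated rates.

\begin{theorem}[Convergence to the Vickrey outcome]\label{thm:limit}
Under Assumptions~\ref{ass:values} and \ref{ass:gauss}, every sequence of FP equilibria satisfies:
\begin{enumerate}
\item \textbf{Prices.} $\E\sum_iq_i|m_i-w|\to0$.
\item \textbf{Allocation.} $\E\sum_iq_iv_i\to\E[v_{(1)}+\cdots+v_{(K)}]$.
\item \textbf{Payoffs.} Each bidder's expected acquisition cost tends to zero, and his expected payoff tends to $\E(v_i-w)^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
We suppress $\ell$ on equilibrium bids and stopping times. After sampling to $r_\ell$, bidder $i$ can form the projection $\hat\tau^i$ of $(\tau_i,Y_i(r_\ell)/r_\ell)$ onto the cube. It converges to $\tau$ in probability. With $\hat v_i=v_i(\hat\tau^i)$ and $\hat w_i=w(\hat\tau^i)$, information is $\kappa_\ell$-accessible for some $\kappa_\ell\to0$. Some winner bids $\hi$, so Theorem~\ref{thm:floor} gives
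\begin{equation}\label{eq:floorlimit}
\E(w-\lo)^+\to0,\qquad \E(\hi-v_{(1)})^+\to0.
\end{equation}

\textbf{Part (1).} It remains to prove $\E(\hi-w)^+\to0$. By \eqref{eq:floorlimit}, the laws of $(\tau,m)$ are tight and $\E(\hi-1)^+\to0$. It suffices to show that $\hi\le w(\tau)$ on the support $\mathcal S$ of every weak subsequential limit. Pass to such a subsequence. By \eqref{eq:floorlimit}, $\hi\le v_{(1)}(\tau)$ on $\mathcal S$. In particular, $\mathcal S$ is compact.

Suppose $(t^\circ,m^\circ)\in\mathcal S$ has $x:=\max_im_i^\circ>w^\circ:=w(t^\circ)$. Put $\delta=(x-w^\circ)/4$ and
\[
\Sigma=\{t\le t^\circ:\ (t,m)\in\mathcal S\text{ for some $m$ with }\max_im_i\ge x\}.
\]
This set is nonempty and compact. Choose $t\in\Sigma$ with the smallest sum of coordinates. We will find a smaller element of $\Sigma$. Monotonicity gives $w(t)\le w^\circ$. Let $J=\{j:v_j(t)\le w(t)\}$. At most $K$ bidders lie outside $J$.

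\emph{Step 1: an overbid supports the price.} We claim that some $(t,m)\in\mathcal S$ has $m_j\ge x$ for some $j\in J$.

Suppose not. By compactness, there are $x'\in(0,x)$ and a relatively open box $O\ni t$ such that $\max_{j\in J}m_j<x'$ at every point of $\mathcal S$ whose state lies in $\overline O$. The portmanteau theorem gives
\[
\Prob\bigl(\tau\in O,\ \max_{j\in J}m_j\ge x'\bigr)\to0.
\]
Let $x''=(x+x')/2$. Since $t\in\Sigma$, some $i\notin J$ has
\[
\alpha:=\liminf_\ell\Prob(\tau\in O,\ m_i>x'')>0.
\]
Let him upgrade and bid $\lceil x'\rceil$ whenever $\hat\tau^i\in O$ and $m_i>x''$. The boundary of $O$ is null, so the events $\{\hat\tau^i\in O\}$ and $\{\tau\in O\}$ differ with vanishing probability. When all bids in $J$ are below $x'$, at most $K-1$ of his rivals bid $x'$ or more. Both his old and his new bid then win, and he saves at least $x''-x'-h_\ell$. In any event he loses at most $2$. His expected gain has lower limit at least $\alpha(x''-x')>0$, contradicting \eqref{eq:regret}.

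Fix a bidder $j$ supplied by the claim. We have $v_j(t_j,0)\le v_j(t)\le w^\circ$. By the boundary condition, his rivals' values at $(t_j,0)$ are at most $w(t_j,0)\le w^\circ$. Hence $v_{(1)}(t_j,0)\le w^\circ$. Since $v_{(1)}(t)\ge x$, it follows that $t_{-j}\ne0$. By continuity, choose $R>0$ such that, whenever $\|\tau_j-t_j\|<R$,
\begin{align}
\|\tau_{-j}-t_{-j}\|<R&\quad\text{implies}\quad v_j(\tau)<w^\circ+\delta,\label{eq:near}\\
\|\tau_{-j}\|<R&\quad\text{implies}\quad v_{(1)}(\tau)<w^\circ+\delta.\label{eq:bottom}
\end{align}
Norms are Euclidean. Obtain a state $t'$ from $t$ by lowering one positive coordinate of $t_{-j}$ by a positive amount at most $R/8$. Fix $\epsilon\in(0,R/8)$ and $y\in(w^\circ+2\delta,x)$. By the claim,
\begin{equation}\label{eq:mass}
\liminf_\ell\Prob\bigl(\|\tau_j-t_j\|<\epsilon,\ \|\tau_{-j}-t_{-j}\|<\epsilon,\ m_j>y\bigr)>0.
\end{equation}

\emph{Step 2: the overbidder has sampled for a long time.} For a fixed $H<\infty$, the event
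\[
A_\ell(H)=\{\|\tau_j-t_j\|<\epsilon,\ m_j>y,\ T_j\le H\}
\]
belongs to $\G_j(H)$. The posterior probability $\pi_H=\Prob(\|\tau_{-j}\|<R\mid\G_j(H))$ is almost surely positive and does not depend on $\ell$. By \eqref{eq:bottom} and \eqref{eq:floorlimit},
\[
\E[\pi_H\one_{A_\ell(H)}]\le\Prob(\hi-v_{(1)}\ge\delta)\to0.
\]
Thus $\Prob(A_\ell(H))\to0$. Choose $H_\ell\to\infty$ slowly enough that $\Prob(A_\ell(H_\ell))\to0$. Since $\sup_{r\ge H}\|W_j(r)\|/r\to0$ almost surely as $H\to\infty$, \eqref{eq:mass} implies that the events
\[
D_\ell=\Bigl\{\|\tau_j-t_j\|<\epsilon,\ m_j>y,\ T_j>H_\ell,\
\Bigl\|\frac{Y_j(T_j)}{T_j}-t_{-j}\Bigr\|<\frac R4\Bigr\}\in\G_j(T_j)
\]
satisfy $\liminf_\ell\Prob(D_\ell)>0$.

\emph{Step 3: his rivals bid high at nearby states.} Let
\[
\psi_\ell(\tau)=\Prob(m_i\le y\text{ for all }i\ne j\mid\tau).
\]
Given $\tau$, rivals' bids are independent of $j$'s information. A bid above $y$ therefore wins with conditional probability at least $\psi_\ell(\tau)$.

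The likelihood of drift $s$, given a Brownian path stopped at a finite time $T$, is $\exp(s\cdot Y_j(T)-T\|s\|^2/2)$. On $D_\ell$, the posterior density of $\tau_{-j}$ at $s$ is thus proportional to
\[
f(\tau_j,s)\exp\Bigl(-\frac{T_j}2\Bigl\|s-\frac{Y_j(T_j)}{T_j}\Bigr\|^2\Bigr).
\]
Bidder $j$'s conditional gross payoff is almost surely nonnegative, since he could bid zero. On $D_\ell$, \eqref{eq:near} shows that winning costs him at least $\delta$ when $\|s-t_{-j}\|<R$. Elsewhere it gains him at most $1$. Points with $\|s-t_{-j}\|<R/4$ are within $R/2$ of his sample mean. Points with $\|s-t_{-j}\|\ge R$ are at least $3R/4$ from it. Hence, almost surely on $D_\ell$,
\[
\delta\underline f\,e^{-T_jR^2/8}\int_{\|s-t_{-j}\|<R/4}\psi_\ell(\tau_j,s)\,ds
\le\overline f\,e^{-9T_jR^2/32},
\]
where $s$ ranges over the cube. Since $T_j>H_\ell$ on $D_\ell$,
\begin{equation}\label{eq:contagion}
\int_{\|s-t_{-j}\|<R/4}\psi_\ell(\tau_j,s)\,ds
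\le\gamma_\ell:=\frac{\overline f}{\delta\underline f}\,e^{-5H_\ell R^2/32},
\qquad \gamma_\ell\to0.
\end{equation}

\emph{Step 4: the price spreads downward.} Let $Q_\ell$ be the set of types within $\epsilon$ of $t_j$ that satisfy \eqref{eq:contagion}. Then $\Leb(Q_\ell)\ge\Prob(D_\ell)/\overline f$. Let $O'$ be the open $\epsilon$-ball around $t'_{-j}$, intersected with the cube. It lies inside the domain of integration in \eqref{eq:contagion}. Consequently,
\[
\Prob(\tau_j\in Q_\ell,\ \tau_{-j}\in O',\ \hi>y)
\ge\underline f\,\Leb(Q_\ell)\bigl(\Leb(O')-\gamma_\ell\bigr).
\]
The right side has a positive lower limit. By the portmanteau theorem, $\mathcal S$ meets the closed set
\[
\{\|\tau_j-t_j\|\le\epsilon,\ \|\tau_{-j}-t'_{-j}\|\le\epsilon,\ \hi\ge y\}.
\]
The point $t'$ does not depend on $\epsilon$ or $y$. Letting $\epsilon\downarrow0$ and $y\uparrow x$, compactness gives $t'\in\Sigma$. This contradicts the choice of $t$ and proves (1).

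\textbf{Parts (2) and (3).} Let $U_i$ be bidder $i$'s equilibrium payoff, and fix $\eta>0$. He can sample until $r_\ell$ at cost at most $\bar c_\ell$, bid $\lceil\hat w_i+\eta\rceil$ if $\hat v_i\ge\hat w_i+\eta$, and bid zero otherwise. By (1), $\hat w_i+\eta$ exceeds all rival bids with probability tending to one. This strategy earns at least $\E(v_i-w)^+-\eta-o(1)$. Since $\eta$ is arbitrary, $\liminf_\ell U_i\ge\E(v_i-w)^+$.

Part (1) also gives $U_i=\E[q_i(v_i-w)]-C_i(T_i)+o(1)$. It follows that
\[
\E\bigl[(v_i-w)^+-q_i(v_i-w)\bigr]+C_i(T_i)\to0,
\]
and both terms are nonnegative. This proves (3). Summing the first term over bidders proves (2), because $\sum_iq_i=K$ and $\sum_i(v_i-w)^+=v_{(1)}+\cdots+v_{(K)}-Kw$.
\end{proof}

\begin{remark}[Noise and weak dominance]
Under complete information, Example 1 is usually excluded by deleting weakly dominated bids. That device does not cap bids at realized values when values are interdependent and signals are noisy, because a bidder can never exclude that his value is higher. Theorem~\ref{thm:limit} needs no such restriction.
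\end{remark}

\section{Revenue Comparisons across Auction Formats}

\subsection{English auctions and ex post mechanisms}

\begin{assumption}[Symmetric single-crossing values]\label{ass:mw}
The state is $\tau=(\tau_1,\ldots,\tau_n)\in[0,1]^n$, with a density bounded above and away from zero. Every plan reveals the bidder's own type, and each bidder has a free plan. Values are $v_i(\tau)=V(\tau_i,\tau_{-i})$, where $V$ is continuous, strictly increasing in its first argument, and symmetric and nondecreasing in the others. Moreover, $\tau_i>\tau_j$ implies $v_i(\tau)>v_j(\tau)$.
\end{assumption}

Assumption~\ref{ass:mw} implies Assumption~\ref{ass:values}, since a bidder of type zero has the lowest value. The density need not be symmetric or affiliated.

Let $N^*(\tau)$ be the set of bidders with the $K$ highest types, and let $\tau_{(K+1)}$ be the next highest type. The generalized Vickrey auction (Ausubel, 1999) gives a unit to each $i\in N^*(\tau)$ at the price
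\[
p_i^*(\tau)=v_i(\tau_{(K+1)},\tau_{-i}).
\]
Define its revenue and the \emph{interdependence gap} by
\[
\Pi^*=\E\sum_{i\in N^*(\tau)}p_i^*(\tau),\qquad \Gamma=K\,\E w-\Pi^*.
\]
An \emph{efficient ex post mechanism} is a direct mechanism that allocates efficiently and is ex post incentive compatible and ex post individually rational. We evaluate it at truthful reporting.

\begin{theorem}[Revenue reversal]\label{thm:reversal}
Under Assumption~\ref{ass:mw}:
\begin{enumerate}
\item \textbf{Ex post mechanisms.} In every efficient ex post mechanism, truthful reporting with free plans is an equilibrium under every technology, and revenue is at most $\Pi^*$. For $K=1$, the Milgrom--Weber strategies with free plans remain an equilibrium of the English auction and raise $\Pi^*$.
\item \textbf{Reversal.} If information is $\kappa$-accessible, every FP equilibrium satisfies
\[
\Pi^{\mathrm{FP}}-\Pi^*\ge\Gamma-2K\kappa^{1/(K+1)}.
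\]
Here $\Gamma\ge0$. If $V$ is strictly increasing in all arguments, then $\Gamma>0$, and $\Pi^{\mathrm{FP}}>\Pi^*$ whenever $\kappa<\bigl(\Gamma/(2K)\bigr)^{K+1}$.
\item \textbf{Exact gain.} Under Assumption~\ref{ass:gauss}, $\Pi^{\mathrm{FP}}-\Pi^*\to\Gamma$ along every sequence of equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
In an ex post mechanism, truthful reporting is optimal at every state, so information has no value. Individual rationality makes losers' payments nonpositive. A winner $i$ could report any type $s>\tau_{(K+1)}$ and still win. By individual rationality at $(s,\tau_{-i})$, he would pay at most $v_i(s,\tau_{-i})$. Incentive compatibility and $s\downarrow\tau_{(K+1)}$ bound his payment by $p_i^*$.

In the Milgrom--Weber strategy, a bidder infers the types of those who have left. He exits at the value he would have if all remaining bidders shared his type. Against these strategies, bidder $i$ can only lose or win at the price $v_i(\max_{j\ne i}\tau_j,\tau_{-i})$. Winning is profitable exactly when his type is highest, which is when his own strategy wins. This proves (1).

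Let $j$ be the bidder with type $\tau_{(K+1)}$, so that $w=v_j(\tau)$. By symmetry, $p_i^*$ is also $j$'s value at the state obtained by lowering $\tau_i$ to $\tau_j$. Hence $p_i^*\le w$. The inequality is almost surely strict if $V$ is strictly increasing. Since $\Pi^{\mathrm{FP}}\ge K\,\E\lo$, Theorem~\ref{thm:floor} gives (2). Theorem~\ref{thm:limit} gives (3).
\end{proof}

With one unit, a symmetric affiliated density, and fixed information, Milgrom and Weber (1982) show that $\Pi^*$ is at least the symmetric equilibrium revenue of both sealed-bid formats. With strict interdependence and cheap information, the format they rank last beats the format they rank first. The English price reflects every type except the winner's, and nobody has a reason to pay for that information. First-price competition brings the winner's type into the price as well.

\subsection{Two bidders: uniqueness and existence}

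With two bidders, the comparison holds for every symmetric equilibrium of the second-price auction (SP).

\begin{assumption}[Two bidders with inconclusive signals]\label{ass:two}
Let $n=2$, $K=1$, and $B=[0,\infty)$. The density and technologies are symmetric, and ties are broken by a fair coin. For every pair of plans, the two $\sigma$-fields are independent given $\tau$, and each bidder's posterior about his rival's type almost surely has a strictly positive density on $[0,1]$.
\end{assumption}

Both Gaussian sampling and finite menus have the two properties in the last sentence. These properties imply
\begin{equation}\label{eq:meet}
\Prob(A_1\cap A_2)>0
\quad\text{whenever }A_i\in\F_i(a_i)\text{ and }\Prob(A_i)>0\text{ for }i=1,2.
\end{equation}
To see this, let $N_i=\{\tau:\Prob(A_i\mid\tau)=0\}$. Then $\Prob(A_i,\ \tau\in N_i)=0$. Since posteriors have positive densities, the section of $N_i$ at $\tau_i$ is null almost surely on $A_i$. The types with null sections therefore form a set of positive measure. Almost every state in the product of these two sets lies outside $N_1\cup N_2$, and conditional independence gives \eqref{eq:meet}.

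Uniqueness and existence both follow from one restriction on the types that can make similar bids.

\begin{lemma}[Extreme types]\label{lem:extreme}
Under Assumptions~\ref{ass:mw} and \ref{ass:two}, fix a symmetric strategy profile. Let $q$ be a $[0,1]$-valued random variable such that the joint law of types, bids, and $q$ is unchanged when the bidders are exchanged and $q$ is replaced by $1-q$. Let $I=[y,y']$ satisfy $\Prob(m_1\in I)>0$. Let $\underline t$ and $\overline t$ be the essential bounds of $\tau_1$ on $\{m_1\in I\}$. Suppose that for every interval $D$ of types, with $A_D=\{\tau_1\in D,\ m_1\in I,\ m_2\in I\}$,
\begin{equation}\label{eq:pivot}
\E[\one_{A_D}(1-q)(v_1-y')]\le0\le\E[\one_{A_D}\,q\,(v_1-y)].
\end{equation}
Then $y\le V(\underline t,\overline t)\le V(\overline t,\underline t)\le y'$. The middle inequality is strict unless $\underline t=\overline t$.
\end{lemma}

\begin{proof}
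Take $D=[\overline t-\epsilon,1]$ for small $\epsilon>0$. By \eqref{eq:meet}, with positive probability both types lie in $D$ and both bids in $I$. By symmetry, $1-q$ averages one half on that event. Thus $\E[\one_{A_D}(1-q)]>0$. On $A_D$ we have $v_1\ge V(\overline t-\epsilon,\underline t)$ almost surely. The first inequality in \eqref{eq:pivot} and $\epsilon\downarrow0$ give $V(\overline t,\underline t)\le y'$.

The same argument with $D=[0,\underline t+\epsilon]$ and the second inequality gives $V(\underline t,\overline t)\ge y$. The middle inequality is single crossing.
\end{proof}

\begin{theorem}[Uniqueness and existence with two bidders]\label{thm:two}
Under Assumptions~\ref{ass:mw} and \ref{ass:two}:
\begin{enumerate}
\item \textbf{Second price.} A symmetric SP equilibrium exists. In every such equilibrium, $m_i=V(\tau_i,\tau_i)$ almost surely, acquisition costs are zero, and revenue is $\Pi^*$.
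\item \textbf{First price.} With a finite menu of experiments, FP has a symmetric equilibrium, possibly mixed, with an atomless bid distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} With two bidders, the stated bids are the English strategies, so existence follows as in Theorem~\ref{thm:reversal}(1). Take any symmetric equilibrium, let $q=q_1$, and fix $I=[y,y']\subset[0,\infty)$.

On $\{\tau_1\in D,\ m_1\in I\}$, bidder 1 can raise his bid to $y'+\eta$. Letting $\eta\downarrow0$ gives
\[
\E[\one_{A_D}(1-q)(v_1-m_2)]\le0.
\]
If $y>0$, lowering his bid to $y-\eta$ similarly gives $\E[\one_{A_D}q(v_1-m_2)]\ge0$. Since $y\le m_2\le y'$ on $A_D$, \eqref{eq:pivot} follows. If $y=0$, its second inequality holds because $v_1\ge0$.

Let $(t,m)$ be in the support of $(\tau_1,m_1)$. Apply Lemma~\ref{lem:extreme} to $I=[(m-\eta)^+,m+\eta]$. As $\eta\downarrow0$, the bounds $\underline t\le t\le\overline t$ converge to limits $t_*\le t\le t^*$ with $V(t_*,t^*)=V(t^*,t_*)=m$. Single crossing gives $t_*=t=t^*$, so $m=V(t,t)$. This bid is available under a free plan, so equilibrium costs are zero.

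\textbf{Part (2).} Let $\mu^\ell$ be a symmetric equilibrium strategy on the grid $\{0,1/\ell,\ldots,1\}$, given by Proposition~\ref{prop:grid}. Let $q^0(m_1,m_2)$ be bidder 1's winning probability. Along a subsequence, $\mu^\ell$ converges weakly to a strategy $\mu$, and
\[
q^0\cdot(\mu^\ell\otimes\mu^\ell)\longrightarrow q\cdot(\mu\otimes\mu)
\]
for a measurable $q$ with values in $[0,1]$. Almost everywhere, $q=q^0$ when $m_1\ne m_2$, and exchanging the bidders turns $q$ into $1-q$. Expectations below refer to the profile $(\mu,\mu)$.

Suppose its bid distribution has an atom at $m$. If $m<1$, choose non-atoms $y<m<y'<1$. In auction $\ell$, bidder 1 can bid $\lceil y'\rceil$ whenever $\tau_1\in D$ and $y<m_1<y'$. Since $y'$ is not an atom, \eqref{eq:stable} implies that the probability of $m_2\in[y',y'+1/\ell]$ vanishes. Passing to the limit by \eqref{eq:stable} gives
\[
\E\Bigl[\one\{\tau_1\in D,\ y<m_1<y'\}
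\bigl((v_1-y')\one\{m_2<y'\}-(v_1-m_1)q\bigr)\Bigr]\le0.
\]
Let $y\uparrow m$ and $y'\downarrow m$. This yields the first inequality in \eqref{eq:pivot} for $I=\{m\}$. If $m=1$, that inequality holds because $v_1\le1$.

If $m>0$, choose non-atoms $0<y<m<y'$ and use the bid $\lceil y\rceil$ instead. The same limits yield the second inequality. If $m=0$, it holds because $v_1\ge0$. Lemma~\ref{lem:extreme} now gives $\underline t=\overline t$. This is impossible, since types are atomless and $\Prob(m_1=m)>0$.

Thus $\mu$ has no bid atoms, and every strategy ties with $\mu$ with probability zero. Take any strategy $\mu'$ with bids in $[0,1]$, and round its bids up to the $\ell$th grid. By \eqref{eq:stable}, its payoff against $\mu^\ell$ converges to the payoff of $\mu'$ against $\mu$. The equilibrium gross payoffs converge to the gross payoff of $\mu$ against itself. Costs are lower semicontinuous, so $\mu$ does at least as well as $\mu'$. Bids above $1$ cannot help, because the bid $1$ already wins almost surely.
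\end{proof}

\section{Application: Costly Gaussian Signals about a Rival}

Consider the model of Tian (2026, Section 7.1), with the discount factor normalized to one. Two bidders have independent uniform types on $[0,1]$ and values $v_i=\tau_i+b\tau_j$, where $0<b<1$. After seeing his type, bidder $i$ chooses $x_i\in[0,1]$ at cost $kx_i^2/2$. With probability $x_i$, he observes $\tau_j$ plus independent $N(0,\sigma^2)$ noise. Bids are continuous.

\begin{corollary}[Revenue with costly Gaussian signals]
For every $b\in(0,1)$:
\begin{enumerate}
\item \textbf{Existence.} For all $k,\sigma>0$, FP has a symmetric equilibrium, possibly mixed. Every symmetric SP equilibrium raises $(1+b)/3$.
\item \textbf{Reversal.} Every FP equilibrium satisfies
\[
\Pi^{\mathrm{FP}}\ge\frac{1+2b}3-2\sqrt{(1+b)(k+2\sigma)}.
\]
This exceeds $(1+b)/3$ whenever $k+2\sigma<b^2/[36(1+b)]$.
\item \textbf{Limit.} As $k,\sigma\to0$, along every sequence of FP equilibria, revenue tends to $(1+2b)/3$ and the allocative loss tends to zero.
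\end{enumerate}
\end{corollary}

\begin{proof}
Divide values, bids, and costs by $1+b$. Assumptions~\ref{ass:mw} and \ref{ass:two} hold, and the technology is a menu of two experiments. It is also Gaussian sampling with $T_i\in\{0,\sigma^{-2}\}$. Indeed, $\sigma^2Y_i(\sigma^{-2})$ is the stated signal, and given this endpoint the path is independent noise. The upgrade $x_i=1$ costs at most $k/2$ in the original units. Thus Assumption~\ref{ass:gauss} holds as $k,\sigma\to0$.

In the original units, $w=\min_i\tau_i+b\max_i\tau_i$ and $p_i^*=(1+b)\min_j\tau_j$. Hence $\E w=(1+2b)/3$ and $\Pi^*=(1+b)/3$. Both $v_i$ and $w$ are $1$-Lipschitz in the rival's type, so the signal projected onto $[0,1]$ gives an expected error of at most $\sigma$. After normalization we may take $\kappa=(k+2\sigma)/(1+b)$. Apply Theorems~\ref{thm:two}, \ref{thm:floor}, and \ref{thm:limit}, respectively.
\end{proof}

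The gain from acquisition can exceed the gain from optimal design at fixed information. With fixed information, the envelope argument of Myerson (1981) bounds the revenue of every Bayesian incentive compatible, interim individually rational mechanism by
\[
\E\max\{0,\ 2\tau_1+b\tau_2-1,\ 2\tau_2+b\tau_1-1\}
=\frac{1+b}3+\frac1{6(2+b)}.
\]
The first-price limit is larger exactly when $b>(\sqrt6-2)/2\approx0.225$. In that range, a first-price auction with no reserve and sufficiently cheap, precise signals outperforms the optimal auction of the fixed-information model.

\section{Conclusion}

Cheap information affects auction formats unequally. Ex post equilibria give bidders no reason to acquire it, so their prices do not move. First-price auctions reward it. Under Gaussian sampling and the stated conditions on states and values, all their equilibria approach the complete-information Vickrey outcome. With symmetric, strictly interdependent, single-crossing values, that outcome gives the seller more than the classical English equilibrium.

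Some questions remain open. For three or more bidders, we have not characterized sealed-bid second-price equilibria or other equilibria of the English auction, and our existence result uses a bid grid. For two bidders, we have not shown that a pure first-price equilibrium exists. The price floor holds for every accessible technology, while the matching ceiling is proved for Gaussian sampling. Which other noisy technologies select the Vickrey price is a natural next question.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0.1em}
\item \emph{A Square-Root Revenue Shortfall in First-Price Auctions} (2026). arXiv:2612.11418.
\item Ausubel, L. M. (1999). A generalized Vickrey auction. Working paper, University of Maryland.
\item Bergemann, D., B. Brooks, and S. Morris (2017). First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica} 85, 107--143.
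\item Carlsson, H., and E. van Damme (1993). Global games and equilibrium selection. \emph{Econometrica} 61, 989--1018.
\item Denti, T., and D. Ravid (2023). Robust predictions in games with rational inattention. arXiv:2306.09964.
\item Fang, H., and S. Morris (2006). Multidimensional private value auctions. \emph{Journal of Economic Theory} 126, 1--30.
\item Feldman, M., B. Lucier, and N. Nisan (2016). Correlated and coarse equilibria of single-item auctions. arXiv:1601.07702.
\item Govindan, S., and R. Wilson (2010). Existence of equilibria in auctions with interdependent values: Two symmetric bidders. Working paper, Stanford Graduate School of Business.
\item Jackson, M. O., L. K. Simon, J. M. Swinkels, and W. R. Zame (2002). Communication and equilibrium in discontinuous games of incomplete information. \emph{Econometrica} 70, 1711--1740.
\item Kim, J., and Y. Koh (2020). Learning rival's information in interdependent value auctions. \emph{Journal of Economic Theory} 187.
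\item Milgrom, P. R., and R. J. Weber (1982). A theory of auctions and competitive bidding. \emph{Econometrica} 50, 1089--1122.
\item Milgrom, P. R., and R. J. Weber (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10, 619--632.
\item Morris, S., and M. Yang (2022). Coordination and continuous stochastic choice. \emph{Review of Economic Studies} 89.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\item Pernoud, A., and S. Gleyze (2024). How competition shapes information in auctions. Working paper.
\item Persico, N. (2000). Information acquisition in auctions. \emph{Econometrica} 68, 135--148.
\item \emph{Square-Root Revenue Loss of Approximate Correlated Equilibria in First-Price Auctions} (2026). arXiv:2612.32572.
\item Tian, G. (2026). A theory of dynamic mechanism design with endogenous information and hidden actions. arXiv:2611.05692.
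\end{list}

\end{document}
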